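\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{system}{System}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}

\title{Almost sure stability of adaptive filters\\ for all finite-state signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an unknown function of an unknown finite Markov chain, observed through a known invertible channel, for instance in Gaussian noise or with no noise at all. We ask whether the Bayesian adaptive filter approaches the optimal filter along almost every observation path. We construct one prior for which it does so, at the rate $n^{-1/2+o(1)}$, for every such model. No mixing, irreducibility, aperiodicity, identifiability or bound on the number of states is assumed. In particular, the class of all finite hidden Markov processes has an almost surely consistent predictor, which is known to be impossible for countable state spaces. The choice of prior matters. With Dirichlet priors, Gaussian noise and an injective observation function, the adaptive filter of an irreducible chain is always stable in the mean, but it is almost surely stable if and only if the chain is aperiodic.
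\end{abstract}

\bigskip
{\bf Key words:} nonlinear filtering, almost sure stability, hidden Markov models, universal prediction, Bayesian estimators.

\bigskip
{\bf AMS subject classifications:} 60G35, 62M20, 62F15, 60G25.

\section{Introduction}

The optimal filter of a partially observed Markov chain can be computed only if the transition kernel is known. When it is not, one can give the kernel a prior distribution, adjoin it to the state, and filter the enlarged system. Papavasiliou \cite{P} asked whether this {\it adaptive filter} eventually corrects itself for every value of the parameter, and not just for almost every value under the prior. She showed that its expected distance from the optimal filter tends to zero, for mixing kernels and under conditions of identifiability, continuity and large deviations.

A filter is run on a single observation path, however, and convergence in the mean allows it to make gross errors at arbitrarily late times. Whether the errors stop is a question about almost sure convergence. For one-step prediction this question goes back to Cover \cite{Cover}, and Bailey \cite{Bailey} showed that no method works for all ergodic processes. Ryabko \cite{Ryabko} showed that none works even for functions of positive recurrent Markov chains on a countable set (see also \cite{GMY}). On the positive side, Morvai and Weiss \cite{MW} treat processes whose conditional probabilities depend continuously on the past. Functions of {\it finite} Markov chains lie between these results. Their conditional probabilities can be discontinuous, and the filter of the hidden state need not forget its initial condition (\cite{Kaijser}, \cite{BCL}).

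The work on hidden Markov models that followed \cite{P} does not settle this case. Posterior consistency is known in great generality \cite{DOR}, but consistency of the parameter alone does not control the filter. The error bounds of \cite{DGL} for filters with estimated parameters require positive transition probabilities. The universal filter of \cite{MoonW} is optimal for a loss averaged over time. The strongest result we know of that assumes nothing about the finite transition matrix is due to Han, Jiang and Wu \cite{HJW}: for stationary models of a given size, the minimax expected Kullback--Leibler error of prediction has order $(\log n)/n$. This bound is not summable, so it leaves room for infinitely many gross errors.

We prove that the errors can be made to stop for all finite-state models at once. There is a single prior $u$ such that, for every finite-state model $\alpha$, the adaptive filter $\Psi^u_n$ and the optimal filter $\Psi^\alpha_n$ satisfy
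\[
\|\Psi^u_n-\Psi^\alpha_n\|\le n^{-1/2+o(1)}\qquad\text{almost surely.}
\]
These filters estimate the present and the next value of the observed function of the chain. When that function is injective, this is total variation stability of the full filter. To our knowledge, even the existence of an almost surely consistent predictor for this class, Bayesian or not, is new. If the number of states is bounded, a polynomial rate holds under two simple conditions on the prior: it gives polynomial mass to neighborhoods of $\alpha$, and it makes small {\it nonzero} transition probabilities very unlikely.

The second condition cannot be dropped. For a Dirichlet prior and a periodic chain in Gaussian noise, we show that the adaptive filter is stable in the sense of \cite{P}, yet infinitely often puts almost all its mass on impossible states. It keeps allowing for a change of phase with probability of order at least $1/n$ per step, and so it raises false alarms like the change detector of Shiryaev \cite{Shiryaev}.

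The positive results rest on two estimates. The first says that two models which nearly agree on words of a fixed length agree in {\it ratio} on every long word, however rare, with a loss polynomial in the length. Its proof uses resolution of singularities, whose use in statistics is due to Watanabe \cite{Watanabe}, and a division argument in the spirit of \cite{FY}. The second is exponential forgetting for the observable part of any finite model. Results of this type were obtained under positivity \cite{Birch}, path-mergeability \cite{Travers} and observability \cite{GMR}. We avoid such conditions by combining an information bound of the kind used in \cite{Birch} and \cite{HJW} with the exterior square argument used for quantum trajectories in \cite{BFPP}.

Section 2 sets up the systems and the conditions on the prior. Section 3 estimates the ergodic component that the signal enters. Section 4 contains the continuity and forgetting estimates. The main results, Theorems \ref{main1} and \ref{main2}, are proved in section 5, and section 6 treats Dirichlet priors.

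\section{Definitions and Assumptions}

Let $A$ be a finite set with at least two elements. The {\it channel} is a known family $(g_b)_{b\in A}$ of probability densities with respect to a $\sigma$-finite measure $dy$. We assume that they are linearly independent in $L^1$. Equivalently, there are bounded functions $\chi_b$ with
\begin{equation}\label{chi}
\int\chi_b(y)g_{b'}(y)\,dy=\one\{b=b'\}.
\end{equation}
Two examples are additive Gaussian noise, with $A\subset\R^p$, and noiseless observation.

\begin{system}
A model is a quadruple $\theta=(E,h,\mu,K)$, where $E=\{1,\dots,j\}$ for some $j$, $h:E\to A$ is any map, $\mu$ is any probability vector and $K$ is any stochastic matrix on $E$. The chain $(X_n)_{n\ge1}$ has initial law $\mu$ and kernel $K$, and $\xi_n=h(X_n)$. Given $X$, the observations $Y_n$ are independent, with densities $g_{\xi_n}$.
\end{system}

Let $\Theta$ be the set of all models and $\Theta_k$ the set of those with at most $k$ states. With the noiseless channel, $\Theta$ also covers finite hidden Markov models with unknown random emissions in $A$, since the emitted letter can be adjoined to the state.

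\begin{system}
A model $\theta$ is drawn from a prior $u$ on $\Theta$. Given $\theta$, the pair $(X,Y)$ evolves as in System 1.
\end{system}

We write $\PP_\theta$ and $\PP_u$ for the laws of the two systems, and $Q^n_\theta$ and $Q^n_u$ for the corresponding laws of $Y_1^n=(Y_1,\dots,Y_n)$. The optimal and adaptive filters are
\[
\Psi^\theta_n=\PP_\theta\big((\xi_n,\xi_{n+1})\in\cdot\mid Y_1^n\big),\qquad
\Psi^u_n=\PP_u\big((\xi_n,\xi_{n+1})\in\cdot\mid Y_1^n\big),
\]
so that $\Psi_n^u=\EE_u[\Psi^\theta_n\mid Y_1^n]$. The total variation norm $\|\cdot\|$ is normalized so that mutually singular probability measures are at distance $2$. Let $a(\theta)$ be the smallest nonzero entry of $K$.

\begin{definition}
The prior $u$ is {\bf thick} at $\alpha=(E,h,\mu_\alpha,K_\alpha)$ if, for some $C$ and all small $r>0$,
\begin{equation}\label{thick}
u\big\{(E,h,\mu,K):\ |K-K_\alpha|_\infty\le r,\ \mu\ge r\mu_\alpha\big\}\ge r^C ,
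\end{equation}
where $|\cdot|_\infty$ is the largest absolute value of an entry. It is {\bf gapped} if $u\{a(\theta)\le r\}=O(r^q)$ as $r\downarrow0$, for every $q$.
\end{definition}

\begin{remark}\label{example}
Take $k$ states, let $\mu$ be uniform and choose $h$ uniformly. For each row of $K$, choose a nonempty support uniformly, and choose the entries $t_i$ on that support with density proportional to $\exp(-\sum_i1/t_i)$ on the simplex. This prior is gapped and is thick at every model with $k$ states. Smaller models can be padded with unreachable states.
\end{remark}

A {\it component} $\vartheta$ of a model is the restriction of $h$ and $K$ to a closed irreducible class. It may be periodic. Consider a component with $j\le k$ states and invariant law $\pi$. Some state has mass at least $1/k$, and it leads to every other state in fewer than $k$ steps. Hence
\begin{equation}\label{pimin}
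\pi_*:=\min_x\pi(x)\ge a(\vartheta)^k/k .
\end{equation}
For $b\in A$ and a word $w=w_1\dots w_m$, put
\[
M_b(x,x')=\one\{h(x)=b\}K(x,x'),\quad M_w=M_{w_1}\cdots M_{w_m},\quad P_\vartheta(w)=\pi M_w\one .
\]
Thus $P_\vartheta(w)$ is the stationary probability of $w$. Let $O$ be the matrix with columns $M_w\one$, $w\in A^j$, and let $s(\vartheta)$ be its smallest {\it nonzero} singular value. For a model $\theta$, let $s(\theta)$ be the minimum over its components. Both $a(\theta)$ and $s(\theta)$ are positive for every model.

We denote by $W^\nu_L(y_1,\dots,y_L)$ the optimal filter of the component at time $L$ when $X_1$ has law $\nu$. We write $W^x_L$ if $\nu=\delta_x$, and $W_L$ if $\nu=\pi$.

In sections 3--5, the positive constants $c,C,n_0$ may change from line to line. Unless we say otherwise, they depend only on $k$ and the channel. A sequence is {\it negligible} if it is $O(n^{-q})$ for every $q$.

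\section{Estimation of the ergodic component}

Thickness is used only through the following bound. It shows that events in $Y_1^n$ whose probability is negligible under $\PP_u$ also have negligible probability under $\PP_\alpha$.

\begin{lemma}\label{dom}
If $u$ is thick at $\alpha$, then $Q^n_\alpha\le n^{C}Q^n_u$ for all large $n$, where $C$ depends on $u$ and $\alpha$.
\end{lemma}

\begin{proof}
Take $r=n^{-2}$ in (\ref{thick}), with $n\ge1/a(\alpha)$. Every model in that set has $K\ge(1-1/n)K_\alpha$. It therefore gives each path $(x_1,\dots,x_n)$ at least $n^{-2}/e$ times its probability under $\alpha$. Integrate over the set.
\end{proof}

Without identifiability we cannot recover the model. We can still estimate the word probabilities of the component that the chain enters. Fix $\ell$. For words of length $|w|\le\ell$, let $\hat P_n(w)$ be the average of $\prod_{i=1}^{|w|}\chi_{w_i}(Y_{t+i-1})$ over $\lceil n/2\rceil\le t\le n-\ell$.

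\begin{lemma}\label{freq}
Let $n\ge n_0$, $\theta\in\Theta_k$, and $n^{-1/(2k)}\le a\le a(\theta)$. Outside an event of $\PP_\theta$-probability at most $\exp(-c\log^4n)$, the state $X_{\lceil n/2\rceil}$ lies in a component $\vartheta$, and
\[
\max_{|w|\le\ell}|\hat P_n(w)-P_\vartheta(w)|\le a^{-k}n^{-1/2}\log^2n .
\]
The constants also depend on $\ell$.
\end{lemma}

\begin{proof}
From any state, a closed irreducible class is reached within $k$ steps with probability at least $a^k$. So $X_{\lceil n/2\rceil}$ is transient with probability at most $e^{-c\sqrt n}$. Condition on its value, in a component $\vartheta$.

By (\ref{chi}), the conditional mean of the $t$-th summand given $X_t$ is $f(X_t)$, where $f=M_w\one$ and $\pi f=P_\vartheta(w)$. Let $\hat f(x)$ be the expected sum of $f-\pi f$ along the chain started at $x$, before it hits a fixed state of the component. Mean hitting times are at most $ka^{-k}$, so $|\hat f|\le ka^{-k}$. Also $\hat f-K\hat f=f-\pi f$. Hence all partial sums of $\sum_iK^i(f-\pi f)$ are bounded by $2ka^{-k}$.

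It follows that the conditional mean of $\hat P_n(w)$ is within $Ca^{-k}/n$ of $P_\vartheta(w)$. Moreover, its Doob martingale for the filtration of $(X,Y)$ has increments bounded by $Ca^{-k}/n$. Indeed, the summands that start after the current time contribute such a partial sum, and at most $\ell$ others are affected. Azuma's inequality and a union bound over $w$ finish the proof.
\end{proof}

\section{Uniform continuity of the optimal filter}

A path of length $n$ contains words of very small probability, and a filter divides by such probabilities. Additive estimates like that of Lemma \ref{freq} must therefore be turned into multiplicative ones.

We use Hironaka's theorem in the following form, obtained from \cite[Theorem 4.4]{BM} by covering compact sets with coordinate cubes. {\it If $G\ge0$ is a nonzero polynomial on $\R^N$, there are finitely many real analytic maps $\varphi$, defined near $[-1,1]^N$, whose images $\varphi([-1,1]^N)$ cover $[0,1]^N$ and each of which satisfies}
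\begin{equation}\label{res}
G(\varphi(t))=S(t)\,t^{2\kappa}
\end{equation}
{\it for some multi-index $\kappa$ and some strictly positive analytic function $S$.}

\begin{lemma}\label{ratio}
There are $\ell$ and $C$, depending only on $k$ and $A$, with the following property. Let $\vartheta,\vartheta'$ be components with at most $k$ states, whose nonzero transition probabilities are at least $a$. Put
\[
D(\vartheta,\vartheta')=\max_{|w|\le\ell}|P_\vartheta(w)-P_{\vartheta'}(w)|.
\]
Then, for every $L\ge1$ and every word with $|w|\le L$,
\[
|P_\vartheta(w)-P_{\vartheta'}(w)|\le(2L/a)^C\,D(\vartheta,\vartheta')\,\big(P_\vartheta(w)+P_{\vartheta'}(w)\big).
\]
\end{lemma}

\begin{proof}
There are finitely many choices for the two state spaces, the maps $h,h'$ and the positions of the zeros of $K,K'$, so we may fix them. Regard the entries of $\pi,\pi'$ and the nonzero entries of $K,K'$ as free variables $z\in\R^N$, and set
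\[
F_w(z)=\pi M_w\one-\pi'M'_w\one .
\]
Each of the two terms is a homogeneous polynomial of degree $|w|+1$ with nonnegative coefficients. By Hilbert's basis theorem, the ideal generated by all the $F_w$ is generated by those with $|w|\le\ell$, for some $\ell$. Let $G=\sum_{|w|\le\ell}F_w^2$. This polynomial is not zero, because of the empty word. For every $w$, we have $|F_w|\le C_w\sqrt G$ on any given compact set.

Fix a map $\varphi$ as in (\ref{res}). It extends holomorphically, with bounded derivative, to $\Omega^N$, where $\Omega$ is a convex complex neighborhood of $[-1,1]$. On the real cube, $|F_w(\varphi(t))|\le C'_w|t^\kappa|$. So the derivatives of $F_w\circ\varphi$ in $t_i$ of order less than $\kappa_i$ vanish on the real slice $\{t_i=0\}$, and hence on the complex slice. Dividing by one variable at a time, we get
\[
F_w(\varphi(t))=t^\kappa H_w(t),\qquad H_w\text{ holomorphic on }\Omega^N .
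\]
The constants $C'_w$ play no further role. We bound $H_w$ by the maximum principle.

Let $z^0=\varphi(t^0)$, with $t^0\in[-1,1]^N$, represent the given pair of components. By (\ref{pimin}), all coordinates of $z^0$ are at least $a^k/k$. Take $r=ca^k/L$, with $c$ so small that the closed polydisc of radius $r$ around $t^0$ lies in $\Omega^N$, and that on this polydisc
\[
|\varphi_i(t)|\le\Big(1+\frac1{L+1}\Big)z^0_i\qquad\text{for all }i .
\]
Since the coefficients are nonnegative, on the polydisc we have
\[
|F_w(\varphi(t))|\le e\big(P_\vartheta(w)+P_{\vartheta'}(w)\big).
\]
Around $t^0_i$, draw a circle of radius $r/3$ if $|t_i^0|\ge2r/3$, and of radius $r$ otherwise. In both cases $|t_i|\ge r/3$ on the circle. The maximum principle for the product of these circles gives
\[
|H_w(t^0)|\le e\,(3/r)^{|\kappa|}\big(P_\vartheta(w)+P_{\vartheta'}(w)\big).
\]
Finally, $|(t^0)^\kappa|\le C\sqrt{G(z^0)}\le CD(\vartheta,\vartheta')$. There are finitely many maps $\varphi$, so the lemma follows.
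\end{proof}

From now on, $\ell$ is the length given by this lemma.

\begin{corollary}\label{cont}
There is $C_1\ge1$, depending only on $k$ and $A$, such that the filters $W_L,W'_L$ of two components as in Lemma \ref{ratio} satisfy
\[
\|W_L(y)-W'_L(y)\|\le(2L/a)^{C_1}D(\vartheta,\vartheta')
\]
at every $y$ where both are defined.
\end{corollary}

\begin{proof}
Let $m,m'$ be the unnormalized filters. They are obtained by summing word probabilities of length $L+1$ against the same nonnegative weights $\prod_{i\le L}g_{w_i}(y_i)$. Hence $|m-m'|\le\rho(m+m')$, with $\rho=(2(L+1)/a)^CD(\vartheta,\vartheta')$. After normalization, their distance is at most $2\|m-m'\|/\max(\|m\|,\|m'\|)\le4\rho$.
\end{proof}

The corollary is useful only for short windows, so we need the filter to forget the distant past. The conditional law of the hidden state may fail to do so, but the part of it that affects $\xi$ always does.

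\begin{lemma}\label{forget}
For a component with at most $k$ states, write $a=a(\vartheta)$ and $s=s(\vartheta)$. For every state $x$ and every $L\ge2$,
\[
\EE_x\|W^x_L-W_L\|\le Ca^{-k}\exp(-c\,s^2a^{2k}L).
\]
\end{lemma}

\begin{proof}
Let $j$ be the number of states. The spaces $\mathrm{span}\{M_w\one:|w|\le m\}$ increase with $m$, and they are constant once two consecutive ones agree. Since also $\sum_bM_b\one=\one$, the columns of $O$ span all the vectors $M_w\one$. Hence the space of row vectors ${\mathcal N}=\{v:vO=0\}$ is invariant under every $M_b$. Give $V=\R^j/{\mathcal N}$ the quotient Euclidean norm. Then $|v|_V\le|vO|/s$.

For observations $y=(y_1,\dots,y_m)$, put $M_y=\prod_{i=1}^m\sum_bg_b(y_i)M_b$. Let $\sigma_1(y)\ge\sigma_2(y)$ be the two largest singular values of the map that $M_y$ induces on $V$, with $\sigma_2=0$ if $\dim V=1$. Define
\[
\omega_m=\int\sqrt{\sigma_1(y)\sigma_2(y)}\,dy_1\cdots dy_m .
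\]
The product $\sigma_1\sigma_2$ is the norm of the exterior square of the induced map, so $\omega_{m+m'}\le\omega_m\omega_{m'}$. Let $q_x(y)=\delta_xM_y\one$ and $q(y)=\pi M_y\one$ be the densities of the observations. Since $\sigma_1\le\sum_xq_x$, we have
\begin{equation}\label{sigma1}
\omega_m\le\int\sigma_1\,dy\le k,\qquad q\ge\pi_*\sigma_1 .
\end{equation}

We first find one $m$ for which $\omega_m$ is small. Let $\nu^x=\delta_xM_y/q_x$ and $\nu=\pi M_y/q$ be the conditional laws of $X_{m+1}$. The map $v\mapsto(vM_y\one)\nu$ is well defined on $V$ and has rank at most one. Comparing $M_y$ with it gives
\[
\sigma_2(y)\le\sum_xq_x(y)\,|\nu^x-\nu|_V\le\frac1s\sum_xq_x(y)\,|(\nu^x-\nu)O| .
\]
By (\ref{chi}), $|(\nu^x-\nu)O|$ is at most $C$ times the distance between the conditional laws of $Y_{m+1}^{m+j}$ given $\{X_1=x,Y_1^m=y\}$ and given $\{Y_1^m=y\}$, for the stationary chain. Pinsker's inequality therefore gives
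\[
\int\sigma_2\,dy\le\frac{C}{s\pi_*}\sqrt{I(X_1;Y_{m+1}^{m+j}\mid Y_1^m)},
\]
where $I$ is conditional mutual information. By the chain rule, these informations sum to at most $\log k$ over $m=j,2j,\dots,Jj$. So one of them is at most $(\log k)/J$. By Cauchy--Schwarz and (\ref{sigma1}), $\omega_m^2\le k\int\sigma_2\,dy$. Thus $\omega_m\le1/e$ for some $m\le C(s\pi_*)^{-2}$, and submultiplicativity yields
\begin{equation}\label{omega}
\omega_m\le C\exp(-c\,s^2\pi_*^2m)\qquad\text{for all }m .
\end{equation}

Now take $m=L-1$ and $w\in A^2$. We have
\[
q_x\,(\nu^x-\nu)M_w\one=\frac{(\delta_xM_yM_w\one)(\pi M_y\one)-(\pi M_yM_w\one)(\delta_xM_y\one)}{q}.
\]
The vectors $\delta_x,\pi$ have norm at most $1$ in $V$, and $M_w\one,\one$ define functionals on $V$ of norm at most $\sqrt k$. So the determinant in the numerator is at most $k\sigma_1\sigma_2$ in absolute value. By (\ref{sigma1}), the quotient is bounded by $k\sigma_2/\pi_*$. After integration, the two conditional laws of $(\xi_L,\xi_{L+1})$ given $Y_1^{L-1}$ are at $\PP_x$-mean distance at most $C\omega_{L-1}/\pi_*$.

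Conditioning also on $Y_L$ at most doubles this mean. Indeed, any two joint laws $R\ll R'$ satisfy $\EE_R\|R(\cdot\mid Y_L)-R'(\cdot\mid Y_L)\|\le2\|R-R'\|$. The lemma now follows from (\ref{omega}) and (\ref{pimin}).
\end{proof}

The rate in Lemma \ref{forget} degenerates near models where the rank of $O$ drops, even if $a$ stays bounded below. The next lemma shows that what is forgotten slowly there has little effect on the filter.

\begin{lemma}\label{uniform}
For every $\gamma\in(0,1)$ there are $c_1>0$ and $n_0$ with the following property. If $n\ge n_0$, $L=\lceil n^\gamma\rceil$, and $\vartheta$ is a component with at most $k$ states and $a(\vartheta)\ge n^{-c_1}$, then for every state $x$,
\[
\PP_x\big(\|W^x_L-W_L\|>n^{-c_1}\big)\le\exp(-n^{c_1}).
\]
\end{lemma}

\begin{proof}
Fix the state space, $h$, and the positions of the zeros of $K$. Let ${\mathcal F}$ be the compact polytope of stochastic matrices that vanish at those positions. The singular values $s_1\ge\dots\ge s_j$ of $O$ are Lipschitz semialgebraic functions on ${\mathcal F}$. Also $s_1\ge c$, since the rows of $O$ are probability vectors. By compactness and the {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}, there is $\beta\in(0,1)$ such that, whenever $s_r(K)$ is small enough, $s_r$ has a zero in ${\mathcal F}$ within distance $s_r(K)^\beta$ of $K$.

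Put $\gamma_i=\gamma(\beta/10)^i$ and $c_1=\gamma_{k+1}/(2k)$. One of the $k+1$ intervals $[n^{-\gamma_i},n^{-\gamma_{i+1}})$, $0\le i\le k$, contains no singular value of $O$. Let $\epsilon$ be its right endpoint, and let $r\ge1$ be the number of singular values that are at least $\epsilon$. If $r=j$, put $\bar K=K$. Otherwise choose $\bar K\in{\mathcal F}$ with $s_{r+1}(\bar K)=0$ and $|K-\bar K|_\infty\le n^{-\beta\gamma_i}=\epsilon^{10}$.

Since $a(\vartheta)^k\ge\epsilon$, the matrix $\bar K$ has the same zeros as $K$, and its other entries differ from those of $K$ by a factor $1+O(\epsilon^9)$. It defines a component $\bar\vartheta$ with $a(\bar\vartheta)^k\ge c\epsilon$ and $s(\bar\vartheta)\ge\epsilon/2$. Let $L_0=\lceil\epsilon^{-5}\rceil\le L$. From any initial state, the probabilities of a path of $L_0$ steps under the two kernels differ by a factor $1+O(\epsilon^4)$. In particular, $\|W^x_{L_0}-\bar W^x_{L_0}\|\le\epsilon^3$ for large $n$. Lemma \ref{forget}, applied to $\bar\vartheta$, now gives
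\[
\max_x\EE_x\big(\|W^x_{L_0}-\bar W_{L_0}\|-\epsilon^3\big)_+\le C\epsilon^{-1}e^{-c/\epsilon}=:\zeta .
\]

Let $\Phi$ be $\bar W_{L_0}$ evaluated at the last $L_0$ of the observations $Y_1^L$. For any initial law $\nu$, the filter $W^\nu_L$ is the conditional expectation, given $Y_1^L$, of $W^{z}_{L_0}$ evaluated at those observations, with $z=X_{L-L_0+1}$. By Jensen's inequality,
\[
\EE_\nu\big(\|W^\nu_L-\Phi\|-\epsilon^3\big)_+\le\zeta .
\]
Use this with $\nu=\delta_x$ and $\nu=\pi$, and note that $\PP_x\le\PP_\pi/\pi_*\le k\epsilon^{-1}\PP_\pi$. Markov's inequality gives
\[
\PP_x\big(\|W^x_L-W_L\|>4\epsilon^3\big)\le C\epsilon^{-5}e^{-c/\epsilon}.
\]
Since $\epsilon\le n^{-2c_1}$, this proves the lemma.
\end{proof}

\section{Almost sure stability of non-mixing systems}

We first work with System 2, where the model really is drawn from the prior. The next lemma bounds the error of the adaptive filter outside an event of very small probability, uniformly over priors.

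\begin{lemma}\label{bayes}
For each $k$ there are $c,C,n_0$ such that, for every prior $u$ on $\Theta$ and every $n\ge n_0$,
\[
\EE_u\big(\|\Psi^\theta_n-\Psi^u_n\|-r_n\big)_+\le n^{-\log n}+4u(\Theta\setminus{\mathcal S}_n)
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] ${\mathcal S}_n=\{\theta\in\Theta_k:a(\theta)\ge n^{-c}\}$ and $r_n=n^{-c}$;
\item[(b)] ${\mathcal S}_n=\{\theta\in\Theta_k:\min(a(\theta),s(\theta))\ge(\log n)^{-2}\}$ and $r_n=n^{-1/2}\log^Cn$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), take $\gamma=1/(10C_1)$ in Lemma \ref{uniform}. Decrease $c_1$ so that $c_1(C_1+k)\le1/10$, and put $L=\lceil n^\gamma\rceil$, $a=\delta=n^{-c_1}$ and $c=c_1/2$. In case (b), put $L=\lceil(\log n)^{4k+7}\rceil$, $a=(\log n)^{-2}$ and $\delta=1/n$.

Consider the filter of an observer who is told the model and one recent state:
\[
U=\PP_u\big((\xi_n,\xi_{n+1})\in\cdot\mid\theta,X_{n-L+1},Y_1^n\big).
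\]
If $X_{\lceil n/2\rceil}$ lies in a component $\vartheta$, then so does $x=X_{n-L+1}$, and $U=W^x_L(Y_{n-L+1}^n)$ by the Markov property. Let ${\mathcal G}$ be the event that $\theta\in{\mathcal S}_n$, that the conclusion of Lemma \ref{freq} holds, and that
\[
\|U-W_L(Y_{n-L+1}^n)\|\le\delta .
\]
Apply Lemma \ref{freq}, together with Lemma \ref{uniform} in case (a) and Lemma \ref{forget} in case (b). For $n\ge n_0$ they give
\[
\PP_u({\mathcal G}^c)\le u(\Theta\setminus{\mathcal S}_n)+\tfrac14n^{-\log n}.
\]

Let $(\theta',X')$ be a conditionally independent copy of $(\theta,X)$ given $Y_1^n$. Define $U'$, $\vartheta'$ and ${\mathcal G}'$ from $(\theta',X',Y_1^n)$, which has the same law as $(\theta,X,Y_1^n)$. On ${\mathcal G}\cap{\mathcal G}'$, both $P_\vartheta$ and $P_{\vartheta'}$ are close to the same statistic $\hat P_n$. Corollary \ref{cont} then gives
\[
\|U-U'\|\le2\delta+2(2L/a)^{C_1}a^{-k}n^{-1/2}\log^2n\le r_n .
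\]
Hence $\EE(\|U-U'\|-r_n)_+\le4\PP_u({\mathcal G}^c)$. Since $\EE[U-U'\mid\theta,Y_1^n]=\Psi^\theta_n-\Psi^u_n$, Jensen's inequality completes the proof.
\end{proof}

We now pass from an average over the prior to a given model, which may have prior probability zero.

\begin{lemma}\label{transfer}
Let $u$ be thick at $\alpha$, let $v=(u+\delta_\alpha)/2$, and let $r_n\ge1/n$. If
\[
\epsilon_n=\EE_v\big(\|\Psi^\theta_n-\Psi^v_n\|-r_n\big)_+
\]
is negligible, then so is $\PP_\alpha(\|\Psi^u_n-\Psi^\alpha_n\|>3r_n)$. In particular, $\PP_\alpha$-almost surely, $\|\Psi^u_n-\Psi^\alpha_n\|\le3r_n$ for all large $n$.
\end{lemma}

\begin{proof}
The two halves of $v$ give
\[
\EE_\alpha\big(\|\Psi^\alpha_n-\Psi^v_n\|-r_n\big)_+\le2\epsilon_n,\qquad
\EE_u\big(\|\Psi^\theta_n-\Psi^v_n\|-r_n\big)_+\le2\epsilon_n .
\]
By Jensen's inequality, we may replace $\Psi^\theta_n$ by $\Psi^u_n$ in the second bound. The integrand then depends only on $Y_1^n$, so Lemma \ref{dom} gives
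\[
\EE_\alpha\big(\|\Psi^u_n-\Psi^v_n\|-r_n\big)_+\le2n^C\epsilon_n .
\]
By the triangle and Markov inequalities, the probability in question is at most $2(1+n^C)\epsilon_n/r_n$. The last claim follows from the Borel--Cantelli lemma.
\end{proof}

\begin{theorem}\label{main1}
For every $k$ there is $c>0$ with the following property. If $u$ is a gapped prior on $\Theta_k$, then for every $\alpha\in\Theta_k$ at which $u$ is thick,
\[
\|\Psi^u_n-\Psi^\alpha_n\|=O(n^{-c})\qquad\PP_\alpha\text{-almost surely.}
\]
In particular, the prior of Remark \ref{example} has this property for every model with at most $k$ states.
\end{theorem}

\begin{proof}
Since $a(\alpha)>0$, the prior $v=(u+\delta_\alpha)/2$ is gapped. So $v(\Theta\setminus{\mathcal S}_n)$ is negligible in case (a) of Lemma \ref{bayes}, and Lemma \ref{transfer} applies.
\end{proof}

\begin{theorem}\label{main2}
There is a prior $u$ on $\Theta$ such that, for every finite-state model $\alpha$,
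\[
\|\Psi^u_n-\Psi^\alpha_n\|\le n^{-1/2+o(1)}\qquad\PP_\alpha\text{-almost surely.}
\]
For each $k$, there is also a prior $u_k$ whose error is $O(n^{-1/2}\log^Cn)$ almost surely for every $\alpha\in\Theta_k$.
\end{theorem}

\begin{proof}
Let $\Theta_{k,i}=\{\theta\in\Theta_k:\min(a(\theta),s(\theta))\ge1/i\}$. These sets exhaust $\Theta_k$. For each $(E,h)$, divide the possible pairs $(\mu,K)$ into cells of side $2^{-m}$, and choose a point of $\Theta_{k,i}$ in every cell that contains one. Let $u_{k,i,m}$ be the uniform law on the chosen points, of which there are at most $C2^{m(k^2+k)}$. Put
\[
u_k=\sum_{i,m\ge1}2^{-i-m}u_{k,i,m}.
\]
If $\alpha\in\Theta_{k,i}$, $r$ is small and $2^{-m}\le r<2^{1-m}$, the point chosen in the cell of $\alpha$ belongs to the set in (\ref{thick}). So $u_k$ is thick at every $\alpha\in\Theta_k$. Moreover,
\begin{equation}\label{tail}
u_k\{\min(a,s)<(\log n)^{-2}\}\le2^{1-\log^2n}.
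\end{equation}
The second assertion now follows from Lemmas \ref{bayes}(b) and \ref{transfer}.

Let $C(k)$ and $n_0(k)$ be the constants of Lemma \ref{bayes}(b). Choose $k(n)\uparrow\infty$ so slowly that $n\ge n_0(k(n))$ and $C(k(n))\le\log\log n$ for all large $n$. Then choose weights $\lambda_k>0$, with sum $1$, that decrease so fast that $\sum_{k>k(n)}\lambda_k$ is negligible. The prior $u=\sum_k\lambda_ku_k$ is thick at every $\alpha\in\Theta$.

At time $n$, apply Lemma \ref{bayes}(b) with $k=k(n)$ to $v=(u+\delta_\alpha)/2$. The model $\alpha$ belongs to ${\mathcal S}_n$ for large $n$. By (\ref{tail}) and the choice of weights, $v(\Theta\setminus{\mathcal S}_n)$ is negligible. So Lemma \ref{transfer} applies with $r_n=n^{-1/2}(\log n)^{\log\log n}$.
\end{proof}

\begin{remark}
The exponent $1/2$ is already the best possible for independent coin tosses, and by \cite{Ryabko} the state space cannot be allowed to be countably infinite. The prior in Theorem \ref{main2} is not given by a closed formula, and we make no claim about the cost of computing its filter. We do not know whether the explicit prior of Remark \ref{example} attains the exponent $1/2$.
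\end{remark}

\section{Stability and instability under Dirichlet priors}

We return to the observation model of \cite{P}, on a known state space $E=\{1,\dots,k\}$ with $k\ge2$. Thus $Y_n=h(X_n)+V_n$, with independent nondegenerate Gaussian noise $V_n$ of known law. We assume that $h$ is known and injective, and we identify $x$ with $h(x)$. The prior $u$ fixes a strictly positive initial law and gives the rows of $K$ independent Dirichlet laws with positive parameters. It is thick at every model with this $E$ and $h$, but it is not gapped. In this section, constants may depend on $u$ and $\alpha$.

Let $K_\alpha$ be irreducible, with invariant law $\pi$, period $d$, and cyclic classes $E_t$ indexed modulo $d$. By conditioning on the class of $X_1$ and relabeling, we may work under $\PP=\PP_\alpha(\cdot\mid X_1\in E_1)$, so that $X_t\in E_t$ for all $t$. Put $\pi_t=\pi(\cdot\mid E_t)$, and choose $m_0$ such that
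\begin{equation}\label{bridge}
K_\alpha^m(x,\cdot)\ge\tfrac12\pi_{t+m}\qquad(x\in E_t,\ m\ge m_0).
\end{equation}
Let $p_x(r,t)$, $p(r,t)$ and $p'(r,t)$ be the likelihoods of $Y_r^t$ under the kernel $K_\alpha$, when $X_r$ has law $\delta_x$, $\pi_r$ and $\pi_{r+1}$ respectively. They equal $1$ when $t=r-1$. Clearly $p_x(r,t)\le Cp(r,t)$ for $x\in E_r$.

Almost surely, $\max_{t\le2n}|Y_t|\le C\sqrt{\log n}$ for large $n$. The ratios $g_x(Y_t)/g_z(Y_t)$, $t\le 2n$, are then bounded by $\Gamma_n=\exp(C\sqrt{\log n})$. Use this for the first $m_0$ factors of a likelihood, apply (\ref{bridge}), and enlarge the constant in $\Gamma_n$. We get $p(r,t)\le\Gamma_np_x(r,t)$ for $x\in E_r$ and $t\le2n$. By the Markov property,
\begin{equation}\label{glue}
p_x(r,t-1)\,p(t,t')\le\Gamma_n\,p_x(r,t')\qquad(x\in E_r,\ r\le t\le t'+1,\ t'\le2n).
\end{equation}
Averaging over $x$ gives the same inequality with $p$ in place of $p_x$.

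Fix $\gamma\in(0,1/4)$. Put $\delta_n=n^{-1/2+\gamma}$ and ${\mathcal N}_n=\{|K-K_\alpha|_\infty\le\delta_n\}$.

\begin{lemma}\label{post}
Almost surely, $\PP_u({\mathcal N}_n^c\mid Y_1^n)\le\exp(-n^\gamma)$ for all large $n$.
\end{lemma}

\begin{proof}
Let $T_{xz}(K)=\sum_{t<n}\chi_x(Y_t)\big(\chi_z(Y_{t+1})-K(x,z)\big)$. Under a model with kernel $K$, the $t$-th term has conditional mean zero given $(X_1^t,Y_1^{t-1})$. So the even terms and the odd terms each form a martingale with bounded increments.

Let $B_n$ be the event that, for all $x$ and $z$,
\[
\sum_{t<n}\chi_x(Y_t)\ge\pi_*n/2,\qquad|T_{xz}(K_\alpha)|\le\pi_*n\delta_n/4 .
\]
By the ergodic theorem and Azuma's inequality, $B_n$ holds for all large $n$, almost surely. If $K\notin{\mathcal N}_n$, then on $B_n$ some $|T_{xz}(K)|$ is at least $\pi_*n\delta_n/4$. Hence $\PP_u(B_n\cap{\mathcal N}_n^c)\le C\exp(-cn^{2\gamma})$. By Lemma \ref{dom},
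\[
\EE_\alpha\big[\one_{B_n}\PP_u({\mathcal N}_n^c\mid Y_1^n)\big]\le Cn^C\exp(-cn^{2\gamma}).
\]
Apply Markov's inequality and the Borel--Cantelli lemma.
\end{proof}

The next lemma shows that the noise imitates a change of phase infinitely often, and does so well enough to outweigh a probability of order $1/n$.

\begin{lemma}\label{alarm}
If $d\ge2$, there is $C_2$ such that, almost surely,
\[
\limsup_{n\to\infty}\ \frac1n\max_{n<t\le n+C_2\log n}\frac{p'(n+1,t)}{p(n+1,t)}=\infty .
\]
\end{lemma}

\begin{proof}
Let $R$ and $R'$ be the laws of $Y$ when $X_1$ has law $\pi_1$ and $\pi_2$, and let $\Lambda_t=p'(1,t)/p(1,t)$. Given the past, $Y_t$ has under $R$ and $R'$ densities that are mixtures of the $g_x$ over disjoint sets of states. By linear independence and compactness, their Hellinger affinity is at most some $\rho<1$. By convexity, their $\chi^2$-divergence is bounded. Thus
\[
\EE_{R'}[\Lambda_t^{-1/2}\mid Y_1^{t-1}]\le\rho\Lambda_{t-1}^{-1/2},\qquad
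\EE_R[\Lambda_t^2\mid Y_1^{t-1}]\le C\Lambda_{t-1}^2 .
\]
For large $B$, let $\tau$ be the first time that $\Lambda_t\ge B$. The first inequality gives a constant $C_3$ such that
\[
\EE_R[\Lambda_\tau;\tau\le C_3\log B]=R'(\tau\le C_3\log B)\ge1/2 .
\]
It also shows that, under $R'$, the expected number of visits of $\Lambda$ to any interval $[z,2z)$ is at most $\sqrt2/(1-\rho)$. With the second inequality, this gives
\[
\EE_R[\Lambda_\tau^2;\tau<\infty]\le C\sum_{t\ge0}\EE_R[\Lambda_t^2;\Lambda_t<B]
=C\sum_{t\ge0}\EE_{R'}[\Lambda_t;\Lambda_t<B]\le CB .
\]
By Cauchy--Schwarz, $R(\tau\le C_3\log B)\ge c/B$.

Put $C_2=2C_3$. Starting from a large multiple $n_1$ of $d$, let $n_{i+1}$ be the first multiple of $d$ after $n_i+C_2\log n_i+m_0$. Fix $M\ge1$, and consider the event that the maximum in the statement, for $n=n_i$, is at least $Mn_i$. By (\ref{bridge}), for large $i$ its conditional probability, given $(X,Y)$ up to the end of the previous window, is at least $c/(2Mn_i)$. Since $n_i=O(i\log i)$, these bounds have an infinite sum. By L\'evy's conditional Borel--Cantelli lemma, the event occurs infinitely often. As $M$ is arbitrary, the lemma follows.
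\end{proof}

\begin{theorem}\label{dirichlet}
Let $u$ be a Dirichlet prior as above, and let $K_\alpha$ be irreducible.
\begin{enumerate}
\item In all cases, $\EE_\alpha\|\Psi^u_n-\Psi^\alpha_n\|\to0$.
\item If $K_\alpha$ is aperiodic, then $\|\Psi^u_n-\Psi^\alpha_n\|\le n^{-1/2+o(1)}$ almost surely.
\item If $K_\alpha$ is periodic, then $\limsup_n\|\Psi^u_n-\Psi^\alpha_n\|=2$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
{\it Parts 1 and 2.} Let $L=\lceil\log^2n\rceil$ and $J=(n-2L,n-L]$. Let $H_n$ be the event that $X_t\notin E_t$ for all $t\in J$, and let $B_n'$ be the event that $\sum_{t\in J}\sum_{x\in E_t}\chi_x(Y_t)\ge L/2$. Given $X$, the inner sums are independent and bounded, with means $\one\{X_t\in E_t\}$. By Hoeffding's inequality, each of $\PP((B'_n)^c)$, $\PP_u(H_n\cap B'_n)$ and $\PP_\alpha(H_n\cap B'_n)$ is at most $e^{-cL}$. As in Lemma \ref{post}, it follows that $\PP$-almost surely, for large $n$,
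\begin{equation}\label{phase}
\PP_u(H_n\mid Y_1^n)\le1/n,\qquad\PP_\alpha(H_n\mid Y_1^n)\le1/n .
\end{equation}
Condition on $K$, on the first $r\in J$ with $X_r\in E_r$, and on $X_r$. Up to an error $O(1/n)$, this expresses $\Psi^u_n$ as a mixture of filters that start at a time $r\in J$ from a state $x\in E_r$ and use a kernel $K\in{\mathcal N}_n$. The same holds for $\Psi^\alpha_n$, with the kernel $K_\alpha$.

We first replace $K$ by $K_\alpha$. Let $\lambda_n$ be the maximum of $\sum_zp_z(t,t')/p(t,t')$ over all subintervals $[t,t']$ of $(n-2L,n]$, including empty ones. In the unnormalized filter, write each of the at most $2L$ transitions as $K_\alpha+(K-K_\alpha)$, and expand. A term with $j$ factors $K-K_\alpha$ cuts the window into $j+1$ pieces. By (\ref{glue}), its norm is at most $(\delta_n\lambda_n\Gamma_n)^jp_x(r,n)$. So the change of kernel moves the normalized filter by at most
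\begin{equation}\label{cuts}
2\big((1+\delta_n\lambda_n\Gamma_n)^{2L}-1\big).
\end{equation}
If $d=1$, then $\lambda_n\le C$, and (\ref{cuts}) is at most $n^{-1/2+2\gamma}$ for large $n$. For any $d$, the density of $Y_t^{t'}$ under $\PP$ is at most $Cp(t,t')$, so each ratio in the definition of $\lambda_n$ has mean at most $C$. Hence $\PP(\lambda_n>L^3)\to0$, and (\ref{cuts}) tends to zero in probability.

It remains to compare filters that use $K_\alpha$ and whose laws at time $n-L$ are carried by $E_{n-L}$. By (\ref{bridge}), a product of $m_0$ consecutive matrices $\mathrm{diag}(g_x(Y_t))K_\alpha$ is strictly positive between the corresponding cyclic classes. If $|V_t|\le1$ throughout the block, these entries are comparable up to a fixed constant. By Birkhoff's theorem (see \cite{AZ}), such a block has an image of bounded diameter in the Hilbert projective metric and contracts that metric by a fixed factor. The other blocks do not expand it. Outside an event of probability at most $e^{-cL}$, there are at least $cL$ contracting blocks. So, almost surely, all these filters are within $1/n$ of one another for large $n$. The distances are bounded by $2$ and $\gamma$ is arbitrary, so parts 1 and 2 follow.

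\medskip
{\it Part 3.} Under $\PP_\alpha$, the event $H_n$ coincides with $\{X_n\notin E_n\}$. By (\ref{phase}), the optimal filter gives $E_n$ a mass that tends to $1$. So it suffices to prove that
\[
\liminf_{t\to\infty}\PP_u(X_t\in E_t\mid Y_1^t)=0 .
\]
Fix an observation path $y$ on which (\ref{glue}), the bound on the density ratios, and Lemmas \ref{post} and \ref{alarm} hold. Suppose that this conditional probability is at least $\eta>0$ for all large $t$. For large $n$ and $n<t\le n+C_2\log n$, let
\[
q_t=\EE_u\Big[\prod_{i=n+1}^tg_{X_i}(y_i)\ \Big|\ Y_1^n=y_1^n\Big]
\]
be the predictive density of $y_{n+1}^t$. The event $\{X_t\in E_t\}$ contributes at least $\eta q_t$ to this expectation.

Call a transition forbidden if $K_\alpha$ gives it probability zero. For $K\in{\mathcal N}_n$, a forbidden transition has probability at most $\delta_n$. A string of at most $C_2\log n$ allowed transitions has probability within a factor $2$ of its probability under $K_\alpha$. We split the contribution of $\{X_t\in E_t\}$ into three parts.
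\begin{itemize}
\item Kernels outside ${\mathcal N}_n$ contribute at most $\exp(-n^\gamma)\Gamma_n^{t-n}p(n+1,t)\le p(n+1,t)$.
\item If $K\in{\mathcal N}_n$ and $X_{n+1}^t$ has no forbidden transition, then $X_{n+1}\in E_{n+1}$. This contributes at most $Cp(n+1,t)$.
\item If $K\in{\mathcal N}_n$ and the last forbidden transition is from time $r-1$ to time $r$, then $X_r\in E_r$. This contributes at most $C\delta_nq_{r-1}p(r,t)$.
\end{itemize}
Put $z_t=q_t/p(n+1,t)$. By (\ref{glue}),
\[
\eta z_t\le C+C\delta_n\Gamma_n\sum_{r=n+2}^tz_{r-1}.
\]
Since $\delta_n\Gamma_n\log n\to0$, induction on $t$ gives $z_t\le2C/\eta$ throughout the window.

On the other hand, given $(X_1^n,Y_1^n)$, the rows of $K$ are Dirichlet, with parameters increased by fewer than $n$ in total. Hence $\EE_u[K(X_n,x)\mid Y_1^n]\ge c/n$ for {\it every} state $x$. Keep only the kernels in ${\mathcal N}_n$ and the paths with $X_{n+1}=x$. By Lemma \ref{post},
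\[
q_t\ge\tfrac12\big(c/n-\exp(-n^\gamma)\big)p_x(n+1,t).
\]
Averaging over $x$ gives $q_t\ge(c/4n)\,p'(n+1,t)$ for large $n$. Together, the two bounds on $q_t$ show that $p'(n+1,t)/p(n+1,t)\le Cn/\eta$ throughout the window, for all large $n$. This contradicts Lemma \ref{alarm}.
\end{proof}

\end{document}
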